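\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\divv}{\mathrm{div}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\gmb}{\textsc{GeoMedBoost}}

\title{Short Proofs for Boosting under $(\alpha,\beta)$-Stability}
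\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian and Ge showed that boosting with geometric-median aggregation drives the
empirical exceedance loss to zero exponentially fast whenever the target
divergence is $(\alpha,\beta)$-stable, and they applied this to $\ell_1$,
$\ell_2$, total variation, Hellinger distance and KL divergence. We give a short,
self-contained proof of the guarantee, from the geometry to the final rate. The
boosting theorem is proved with its original constants in two paragraphs, by a
pared-down form of the classical argument. The stability results all follow from
one descent lemma. The main new step is a two-line inequality for spherical
triangles, which replaces the optimization and case analysis in the Hellinger
proof. The shorter arguments also halve the enlargement factor for total
variation and lower the concentration levels for Hellinger distance and KL
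divergence.
\end{abstract}

\section{Introduction}

A boosting algorithm reweights the data until, on every example, most of its
ensemble is accurate. It must then turn that ensemble into one accurate
prediction. A vote does this for binary labels \citep{FS97}, and a median does it
for real labels \citep{Kegl03}. For vector-valued labels, \citet{QG26} use a
geometric median. They call a divergence $(\alpha,\beta)$-stable if mass $\alpha$
in a ball of radius $\eps$ confines all geometric medians to the concentric ball
of radius $\beta\eps$. Their main theorem (their Theorem~6) says that, under
stability and weak learning, the algorithm \gmb{} has exponentially small
training error at radius $\beta\eps$.

To obtain this guarantee for a given divergence, one needs both the theorem and a
stability estimate. In \citet{QG26} the theorem rests on two lemmas and on
Hoeffding's lemma, and the stability results take eight further lemmas. In this
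paper we prove both parts from scratch, using one auxiliary lemma in total.

The two parts are simplified to different degrees. For the boosting theorem
itself, our proof is shorter and invokes no outside result, but its ideas are
classical and we claim no new mechanism. There is a limit to what can be removed
there, since the theorem contains Hoeffding's binomial tail bound
(Remark~\ref{rem:hoeffding}). The larger gain is in the geometry, where most of
the original work lies. We never describe the set of medians. We take a point
outside the enlarged ball and move it so that the objective decreases.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The boosting guarantee.} We prove the main theorem of \citet{QG26}
for every stable divergence, surrogate loss and perturbation level, with the same
product bound and the same rate (Theorem~\ref{thm:main}).
\item \textbf{Stability through one descent lemma.} The stability proofs become a
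few lines each. The Hellinger case reduces to inequality~\eqref{eq:key}, and the
KL case no longer needs spherical convex hulls. Table~\ref{tab} compares the
constants. We also give short proofs of the lower bounds, and we correct the
range of $\alpha$ in the one for $\ell_1$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Divergence & \citet{QG26} & This paper\\
\midrule
$\ell_1$ & $\alpha>1/2$, $\beta=d$ & same\\
$\ell_2$ & $\alpha>\beta/(\beta+\sqrt{\beta^2-1})$ & same\\
$\TV$ & $\alpha>1/2$, $\beta=2(d-1)$ & $\alpha>1/2$, $\beta=d-1$\\
$\Hel$, $d\ge3$ & $\alpha>2/(3-\beta^{-2})$
  & $\alpha>\sqrt2/(\sqrt2+1-\beta^{-2})$\\
$\sqrt{\KL}$ via $\Hel$, $d\ge3$ & $\alpha>2/(3-\Lambda\beta^{-2})$
  & $\alpha>\sqrt2/(\sqrt2+1-\Lambda\beta^{-2})$\\
$\Hel$ and $\sqrt{\KL}$ via $\Hel$, $d=2$ & $\alpha>2/3$
  & $\alpha>2-\sqrt2$, $\beta=1$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions for stability. Here $\Lambda=2+\log c_r$, where
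$c_r$ bounds the density ratio.}
\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:related} traces the ideas we use. Sections~\ref{sec:prelim}
and~\ref{sec:alg} set up the notation and the algorithm.
Section~\ref{sec:main} proves the boosting theorem and depends on nothing after
it. Section~\ref{sec:stab} treats the five divergences.

\section{Related Work}
\label{sec:related}

\paragraph{Training error of boosting.}
Bounding the number of mistakes by showing that each carries a large final weight
is the argument of \citet{FS97}. The product of normalizers appears in
\citet{SS99}, and margin versions appear in \citet{SFBL98} and \citet{RW05}.
\citet{Kegl03} carried the analysis over to medians on the line, where it has
since been used for sample compression \citep{HKS19,ZYW26}. Our estimate for a
single round is a form of the second-derivative proof of Hoeffding's lemma
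\citep{Hoeffding63,BLM13}.

\paragraph{Robustness of geometric medians.}
The closest predecessor of our descent lemma is \citet[Lemma~2.1]{Minsker15}, who
differentiates the median objective toward the center of the ball in a Hilbert
space. The $\ell_2$ threshold is his. He also obtains the factor
$2\alpha/(2\alpha-1)$ in Banach spaces, and \citet{Yang11} and \citet{HS16} give
it in metric spaces. Extensions to manifolds and $\mathrm{CAT}(\kappa)$ spaces
are due to \citet{LLSD24} and \citet{KPB25}. The general metric factor exceeds
$2$, and the factor of \citet{KPB25} for geodesic distance in positive curvature
exceeds $\pi/2$. For Hellinger distance we need the chordal metric and every
$\beta>1$.

\paragraph{Medians on the simplex.}
From \citet{QG26} we keep the exchange of mass between two coordinates for total
variation, the tangent direction on the sphere for Hellinger distance, and the
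passage from Hellinger distance to KL through an inequality of \citet{YB98}. Our
counterexamples are adapted from theirs. What we change is how these moves are
chosen and estimated.

\section{Preliminaries}
\label{sec:prelim}

Fix a sample $(x_i,y_i)_{i=1}^n$ in $\cX\times\cY$, with $\cY\subseteq\R^d$, and
a divergence $\divv$ on $\cY$, that is, a nonnegative function of two points that
vanishes exactly when they coincide. Balls and the empirical exceedance loss are
\[
B_\eps(z;\divv)=\{y\in\cY:\divv(z,y)\le\eps\},\qquad
L_{\divv,r}(f)=\frac1n\,\#\{i:\divv(y_i,f(x_i))>r\}.
\]
A surrogate loss is a real function with
$C_\eps(y,y')\ge\indic\{\divv(y,y')>\eps\}$.

\begin{definition}[Weak learner]
A weak learner $\WL$ has parameter $\alpha$ if, given any probability vector $w$
on the sample, it returns $h:\cX\to\cY$ with
$\sum_i w(i)\,C_\eps(y_i,h(x_i))\le1-\alpha$.
\end{definition}

\begin{definition}[Geometric median]
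An \emph{ensemble} is a finitely supported probability measure $\mu$ on $\cY$.
Its set of medians $\med(\mu;\divv)$ consists of the minimizers over $g\in\cY$ of
\[
F(g)=\sum_y\mu(y)\,\divv(y,g).
\]
\end{definition}

We write $e_1,\dots,e_d$ for the standard basis and $\Delta_d\subset\R^d$ for the
probability simplex. Square roots of vectors and inequalities between vectors are
read coordinatewise.

\section{The Boosting Algorithm}
\label{sec:alg}

An ensemble $\nu$ is a \emph{$\gamma$-perturbation} of $\mu$ if
$\frac12\sum_y|\mu(y)-\nu(y)|\le\gamma$. In that case $\nu(B)\ge\mu(B)-\gamma$
for every set $B$.

The algorithm \gmb{} of \citet{QG26} starts from $w_1(i)=1/n$. In round
$t=1,\dots,T$ it obtains $h_t$ by calling $\WL$ on $w_t$, and forms
\[
X_t(i)=C_\eps(y_i,h_t(x_i))-(1-\alpha),\qquad
N_t(\eta)=\sum_i w_t(i)\,e^{\eta X_t(i)}.
\]
It takes $\eta_t$ to minimize $N_t$ over $\eta>0$, and sets
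\begin{equation}
\label{eq:update}
w_{t+1}(i)=w_t(i)\,e^{\eta_tX_t(i)}/N_t(\eta_t).
\end{equation}
The output $f_T(x)$ is any median of any $\gamma$-perturbation of the ensemble
$\mu_x=\sum_t\eta_t\delta_{h_t(x)}/\sum_t\eta_t$.

The shift by $1-\alpha$ cancels in \eqref{eq:update}, so these are the weights of
the original algorithm. As there, speaking of the output presupposes that the
minimizers exist.

\section{Stability and the Boosting Guarantee}
\label{sec:main}

\begin{definition}[$(\alpha,\beta)$-stability]
For $\alpha\in(\frac12,1)$ and $\beta\ge1$, the divergence is
\emph{$(\alpha,\beta)$-stable} if, for all ensembles $\mu$, all $z\in\cY$ and all
$\eps\ge0$,
\[
\mu(B_\eps(z;\divv))\ge\alpha
\quad\Longrightarrow\quad
\med(\mu;\divv)\subseteq B_{\beta\eps}(z;\divv).
\]
\end{definition}

\begin{theorem}[\citealp{QG26}]
\label{thm:main}
If $\divv$ is $(\alpha-\gamma,\beta)$-stable, then every output of \gmb{}
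satisfies
\[
L_{\divv,\beta\eps}(f_T)\le\prod_{t=1}^TN_t(\eta_t).
\]
Assume also that $\WL$ has parameter $\alpha+\zeta$ with $\zeta>0$, and let $M$
be the difference between the largest and the smallest of the numbers
$C_\eps(y_i,h_t(x_i))$. Then
\[
L_{\divv,\beta\eps}(f_T)\le\exp(-2\zeta^2T/M^2),
\]
and the loss is zero for $T>M^2\log(n)/(2\zeta^2)$.
\end{theorem}

The idea is that an example of small final weight is predicted well, and a
probability vector has few large entries.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=\prod_tN_t(\eta_t)$. By \eqref{eq:update},
\[
nP\,w_{T+1}(i)=\exp\Bigl(\sum_t\eta_tX_t(i)\Bigr).
\]
If this is at most $1$, then $C_\eps(y_i,\cdot)$ has mean at most $1-\alpha$
under $\mu_{x_i}$. The ball $B_\eps(y_i;\divv)$ then has mass at least $\alpha$,
hence at least $\alpha-\gamma$ after perturbation, and stability gives
$\divv(y_i,f_T(x_i))\le\beta\eps$. So only examples with $w_{T+1}(i)>1/(nP)$
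count toward the loss, and there are at most $nP$ of them.

For the rate, fix $t$, let $m$ be the midpoint of the range of $X_t$, and put
$G(\eta)=e^{-m\eta}N_t(\eta)=\sum_iw_t(i)e^{\eta(X_t(i)-m)}$. Since
$|X_t-m|\le M/2$,
\[
(\log N_t)''=(\log G)''\le G''/G\le M^2/4 .
\]
At $\eta=0$ the function $\log N_t$ has value $0$ and slope
$\sum_iw_t(i)X_t(i)\le-\zeta$, so $\log N_t(\eta)\le-\zeta\eta+M^2\eta^2/8$ for
$\eta>0$. Here $M>0$, or $N_t$ would have no minimizer. Comparing $\eta_t$ with
$\eta=4\zeta/M^2$ gives $N_t(\eta_t)\le\exp(-2\zeta^2/M^2)$. Finally, a loss
smaller than $1/n$ is zero.
\end{proof}

The first paragraph applies to any positive coefficients. When an upper bound $M$
on the range is known in advance, the second applies to the constant step
$4\zeta/M^2$, which is available even if $N_t$ has no minimizer.

\begin{remark}[The theorem contains Hoeffding's bound]
\label{rem:hoeffding}
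Take $\cY=\{0,1\}$ and $C_\eps(y,y')=\divv(y,y')=|y-y'|$, with $\eps=\frac12$ and
$\beta=1$. Let $\frac12<\alpha<p=k/q<1$ with integers $k,q$. Use the sample
$\{1,\dots,q\}^T$ with all labels equal to $1$, and let $h_t(x)=1$ exactly when
the $t$-th coordinate of $x$ is at most $k$. That coordinate is uniform under
$w_t$. So the learner that answers $w_t$ with $h_t$, and any other query with the
constant $1$, has parameter $p$, and all the $\eta_t$ are equal. For
$\gamma<\alpha-\frac12$, the output may be $0$ wherever at most
$(\frac12+\gamma)T$ of the $h_t$ are correct. Letting
$\gamma\uparrow\alpha-\frac12$ in Theorem~\ref{thm:main} yields
$\Pr\{\mathrm{Bin}(T,p)<\alpha T\}\le e^{-2(p-\alpha)^2T}$. Every proof of the
theorem therefore also proves this inequality.
\end{remark}

\section{Stability of the Individual Divergences}
\label{sec:stab}

Suppose that a point moving at unit speed approaches everything in a set $B$ at
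rate at least $\kappa$. It recedes from the rest of the ensemble at rate at most
$1$, so the move is profitable when $B$ is heavy enough.

\begin{lemma}[Descent]
\label{lem:descent}
Let $\divv$ be a metric, $\kappa>0$ and $\mu(B)>1/(1+\kappa)$. Suppose that for
small $s>0$ there are points $g_s\in\cY$ with $\divv(g,g_s)\le s$ and
\[
\divv(y,g_s)\le\divv(y,g)-\kappa s+o(s)\qquad\text{for each }y\in B.
\]
Then $g\notin\med(\mu;\divv)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Using the triangle inequality outside $B$, we get
$F(g_s)-F(g)\le\bigl(1-\mu(B)-\kappa\mu(B)\bigr)s+o(s)$, which is negative for
small $s$.
\end{proof}

To prove stability, we take $B=B_\eps(z;\divv)$ and
$g\notin B_{\beta\eps}(z;\divv)$, and exhibit the move. In Euclidean space, a
point leaving $u$ with velocity $\tau$ approaches $v\ne u$ at rate
\begin{equation}
\label{eq:rate}
\inner{v-u,\tau}/\norm{v-u}_2 .
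\end{equation}

\subsection{Vector-Valued Prediction}

\begin{proposition}[$\ell_1$]
\label{prop:l1}
Let $\cY=\R^d$ and $\alpha\in(\frac12,1)$.
\begin{enumerate}
\item[(i)] The $\ell_1$ distance is $(\alpha,d)$-stable.
\item[(ii)] For $d\ge2$, the factor $d$ is optimal if and only if
$\alpha\le d/(2d-2)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
(i) If $\norm{g-z}_1>d\eps$, then $|g_j-z_j|>\eps$ for some $j$, whereas
$|y_j-z_j|\le\eps$ on $B$. Moving $g_j$ toward $z_j$ gives $\kappa=1$.

(ii) Put mass $\alpha/d$ on each $e_j$ and mass $1-\alpha$ on $(1,\dots,1)$, and
take $z=0$, $\eps=1$. If $\alpha\le d/(2d-2)$, the value $1$ has mass at least
$\frac12$ in every coordinate. So $(1,\dots,1)$ is a median, at distance $d$ from
$z$. Conversely, if $\mu(B)\ge\alpha$ and $g$ is a median at distance $R$ from
$z$, then
\[
0\ge F(g)-F(z)\ge\mu(B)(R-2\eps)-(1-\mu(B))R .
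\]
Hence the factor $2\alpha/(2\alpha-1)$ always suffices, and it is less than $d$
when $\alpha>d/(2d-2)$.
\end{proof}

\citet{QG26} state the optimality of $d$ for all $\alpha>\frac12$. Part (ii)
shows that the restriction on $\alpha$ is needed.

\begin{proposition}[$\ell_2$]
\label{prop:l2}
Let $\cY=\R^d$ with $d\ge2$, let $\beta>1$, and put
$\alpha_2(\beta)=\beta/(\beta+\sqrt{\beta^2-1})$. The $\ell_2$ distance is
$(\alpha,\beta)$-stable for $\alpha>\alpha_2(\beta)$, and is not for
$\frac12<\alpha<\alpha_2(\beta)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:l2}]
Let $\kappa=\sqrt{1-\beta^{-2}}$, so that $\alpha_2(\beta)=1/(1+\kappa)$. Move
$g$ with velocity $\tau=(z-g)/R$, where $R=\norm{z-g}_2>\beta\eps$. For $y\in B$
and $D=\norm{y-g}_2$,
\[
2R\inner{y-g,\tau}=D^2+R^2-\norm{y-z}_2^2\ge D^2+\kappa^2R^2\ge2\kappa DR .
\]
So the rate \eqref{eq:rate} is at least $\kappa$.

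If $\frac12<\alpha<\alpha_2(\beta)$, let $k=(1-\alpha)/\alpha\in(\kappa,1)$ and
$\eps=\sqrt{1-k^2}<1/\beta$. In a coordinate plane, put mass $1-\alpha$ on
$g=(1,0)$ and mass $\alpha/2$ on each of $g-k(k,\pm\eps)$, both of which have
norm $\eps$. At $g$, these two points contribute the gradient
$(\alpha k,0)=(1-\alpha,0)$ to the convex function $F$. A subgradient of
$(1-\alpha)\norm{\cdot-g}_2$ cancels it. Thus $g$ is a median, of norm
$1>\beta\eps$.
\end{proof}

\subsection{Conditional Density Estimation}

Now let $\cY=\Delta_d$ with $d\ge2$. We use $\TV(p,q)=\frac12\norm{p-q}_1$,
$\KL(p,q)=\sum_jp_j\log(p_j/q_j)\in[0,\infty]$, and
\[
\Hel^2(p,q)=\tfrac12\norm{\sqrt p-\sqrt q}_2^2=1-\inner{\sqrt p,\sqrt q}.
\]

\begin{proposition}[Total variation]
\label{prop:tv}
$\TV$ is $(\alpha,d-1)$-stable for every $\alpha\in(\frac12,1)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
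We have $\TV(g,z)=\sum_j(g_j-z_j)_+=\sum_j(z_j-g_j)_+$, and each sum has at most
$d-1$ nonzero terms. So if $\TV(g,z)>(d-1)\eps$, then $g_j>z_j+\eps$ and
$g_k<z_k-\eps$ for some $j,k$. By the same identities, each $y\in B$ is within
$\eps$ of $z$ in every coordinate. The move $g_s=g+s(e_k-e_j)$ stays in
$\Delta_d$ for small $s$ and gives $\kappa=1$.
\end{proof}

For Hellinger distance we move along a great circle.

\begin{proposition}[Hellinger]
\label{prop:hel}
For $\beta>1$, put $\alpha_\Hel(\beta)=\sqrt2/(\sqrt2+1-\beta^{-2})$.
\begin{enumerate}
\item[(i)] $\Hel$ is $(\alpha,\beta)$-stable for $\alpha>\alpha_\Hel(\beta)$.
\item[(ii)] If $d=2$, any interval of $\Delta_2$ with mass greater than
$2-\sqrt2$ contains all Hellinger medians. In particular, $\Hel$ is
$(\alpha,1)$-stable for $\alpha>2-\sqrt2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hel}]
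We apply Lemma~\ref{lem:descent} to the metric
$\sqrt2\,\Hel(p,q)=\norm{\sqrt p-\sqrt q}_2$, which has the same medians.

(i) For $y\in B$, define angles $a,b,c\in[0,\pi/2]$ by
\[
\cos a=\inner{\sqrt y,\sqrt g},\qquad
\cos b=\inner{\sqrt z,\sqrt g},\qquad
\cos c=\inner{\sqrt y,\sqrt z}.
\]
Since $g\notin B$, both $a$ and $b$ are positive. Move $\sqrt g$ at unit speed
along the great-circle arc to $\sqrt z$. This arc lies in the nonnegative
orthant, and after time $s$ the displacement is at most $s$. The initial velocity
is $\tau=(\sqrt z-\cos b\,\sqrt g)/\sin b$, so the rate \eqref{eq:rate} toward
$\sqrt y$ equals
\[
\frac{\cos c-\cos a\cos b}{2\sin(a/2)\sin b}.
\]
From $\Hel(z,y)\le\Hel(z,g)/\beta$ we get
$1-\cos c\le\beta^{-2}(1-\cos b)\le\beta^{-2}(1-\cos a\cos b)$. Subtracting from
$1-\cos a\cos b$, and then using $\cos(a-b)\le1$, gives
\begin{equation}
\label{eq:key}
\cos c-\cos a\cos b\;\ge\;(1-\beta^{-2})(1-\cos a\cos b)
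\;\ge\;(1-\beta^{-2})\sin a\sin b .
\end{equation}
The rate is therefore at least $(1-\beta^{-2})\cos(a/2)$. We may take
$\kappa=(1-\beta^{-2})/\sqrt2$, for which $1/(1+\kappa)=\alpha_\Hel(\beta)$.

(ii) The square roots now lie on a quarter circle. If $g$ is outside the
interval, move it toward the interval. The distance to a point of the interval at
angle $a$ becomes $2\sin((a-s)/2)$, which decreases at rate
$\cos(a/2)\ge1/\sqrt2$. Finally, $1/(1+1/\sqrt2)=2-\sqrt2$.
\end{proof}

The divergence $\sqrt{\KL}$ has no triangle inequality, and a point of small mass
can displace its median. One derivative shows this.

\begin{proposition}[Failure of direct KL aggregation]
\label{prop:klneg}
Let $0<\delta\le\frac13$ and $2\sqrt{\delta\log(1/\delta)}\le m<1$. Put mass
$1-m$ on $z=(\delta,1-\delta)$ and mass $m$ on $y=(1-\delta,\delta)$. Then
$z\notin\med(\mu;\sqrt{\KL})$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:klneg}]
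Let $g_s=z+s(e_1-e_2)$, $\sigma=\sqrt{\delta(1-\delta)}$, and
$K=\KL(y,z)<(1-2\delta)\log(1/\delta)$. Then
$\KL(z,g_s)=s^2/(2\sigma^2)+o(s^2)$ and
$\KL(y,g_s)=K-s(1-2\delta)/\sigma^2+o(s)$. So the right derivative of $F(g_s)$ at
$s=0$ is
\[
\frac{1-m}{\sqrt2\,\sigma}-\frac{m(1-2\delta)}{2\sigma^2\sqrt K}
<\frac1\sigma\left(\frac1{\sqrt2}-\sqrt{\frac{1-2\delta}{1-\delta}}\right)\le0 .
\qedhere
\]
\end{proof}

A median exists here because $F$ is lower semicontinuous on $\Delta_2$. Taking
$\eps=0$ and $\delta\to0$ shows that $\sqrt{\KL}$ on $\Delta_2$ is not
$(\alpha,\beta)$-stable for any $\alpha<1$ and any $\beta$. If the ensemble must
satisfy $z\le c_ry$ on its support, with $c_r\ge2$, the choice
$\delta=1/(c_r+1)$ still rules out every
$\alpha\le1-2\sqrt{\log(c_r+1)/(c_r+1)}$. Hellinger medians avoid this
obstruction.

\begin{proposition}[KL through Hellinger]
\label{prop:kl}
Let $c_r\ge1$, $\Lambda=2+\log c_r$ and $\beta>\sqrt\Lambda$. Suppose that
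$z\le c_ry$ for all $y$ in the support of $\mu$. Then
\[
\mu\bigl(B_\eps(z;\sqrt{\KL})\bigr)>\alpha_\Hel(\beta/\sqrt\Lambda)
\quad\Longrightarrow\quad
\med(\mu;\Hel)\subseteq B_{\beta\eps}(z;\sqrt{\KL}).
\]
If $d=2$, mass greater than $2-\sqrt2$ gives the conclusion for every
$\beta\ge1$, with no ratio bound.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
We use the comparison of \citet{YB98}, which in our normalization reads
\begin{equation}
\label{eq:yb}
2\Hel^2(p,q)\le\KL(p,q),\qquad\text{and}\qquad
\KL(p,q)\le2\Lambda\,\Hel^2(p,q)\quad\text{if }p\le c_rq .
\end{equation}
The first inequality follows from $\log x\le x-1$ at $x=\sqrt{q_j/p_j}$. For the
second, $\phi(r)=r^2\log r^2-r^2+1$ satisfies $\phi(1)=\phi'(1)=0$ and
$\phi''(r)=4+4\log r\le2\Lambda$ on $(0,\sqrt{c_r}]$. Hence
$\phi(r)\le\Lambda(r-1)^2$ on $[0,\sqrt{c_r}]$. Put $r=\sqrt{p_j/q_j}$, multiply
by $q_j$, and sum over the $j$ with $q_j>0$.

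Let $g$ be a Hellinger median. We claim that $z\le c_rg$. Otherwise there is a
$j$ with $g_j<y_j$ for every $y$ in the support. Along the curve
$u_s=(\sqrt g+se_j)/\norm{\sqrt g+se_j}_2$, $s\ge0$, each $\inner{\sqrt y,u_s}$
then has initial derivative $\sqrt{y_j}-\sqrt{g_j}\inner{\sqrt y,\sqrt g}>0$. All
the Hellinger distances decrease, a contradiction.

By \eqref{eq:yb}, $B_\eps(z;\sqrt{\KL})\subseteq B_{\eps/\sqrt2}(z;\Hel)$.
Proposition~\ref{prop:hel}(i) now gives
$\Hel^2(z,g)\le\beta^2\eps^2/(2\Lambda)$, and \eqref{eq:yb} gives
$\KL(z,g)\le\beta^2\eps^2$. For $d=2$, the KL ball is an interval because
$\KL(z,\cdot)$ is convex, so Proposition~\ref{prop:hel}(ii) applies directly.
\end{proof}

The corresponding statement in \citet{QG26} allows all $\beta>\sqrt{\Lambda/3}$.
For $d\ge3$ its hypothesis cannot hold unless $\beta>\sqrt\Lambda$. For $d=2$ the
values $\beta<1$ must be excluded, as a one-point ensemble on the boundary of the
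ball shows.

\begin{corollary}[Boosting for the five divergences]
\label{cor:all}
The conclusions of Theorem~\ref{thm:main} hold for $\ell_1$, $\ell_2$, $\TV$ and
$\Hel$ whenever $(\alpha-\gamma,\beta)$ meets the corresponding stability
condition above. They also hold for $\sqrt{\KL}$ with Hellinger aggregation,
provided that $\alpha-\gamma$ exceeds the threshold in
Proposition~\ref{prop:kl} and the perturbed ensemble used at each $x_i$ satisfies
its ratio bound with $z=y_i$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The proof of Theorem~\ref{thm:main} uses the aggregation rule only to pass from
mass $\alpha-\gamma$ in $B_\eps(y_i;\divv)$ to
$f_T(x_i)\in B_{\beta\eps}(y_i;\divv)$. The propositions supply this step.
\end{proof}

For $\gamma>0$, the ratio bound here covers the reassigned mass as well as the
predictions $h_t(x_i)$. The KL corollary of \citet{QG26} mentions only the
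latter, but deriving it from their KL proposition requires the same condition.

\section{Conclusion}

The guarantee for \gmb{} comes down to counting heavy examples, bounding one
second derivative, and finding one descent direction for each divergence. The
generalization bounds of \citet{QG26}, which we have not revisited, take
stability as a hypothesis, so they inherit the improved constants for total
variation and Hellinger distance. We do not claim that the Hellinger and KL
thresholds obtained here are optimal.

\end{document}
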